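\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\theta^\circ}
\newcommand{\Itot}{I_{\mathrm{tot}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{How Fast a State Can Belief Sharing Track?\\ Sharp Capacities in a Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how quickly a hidden state can change before agents that exchange beliefs once per step lose track of it. For finite hidden Markov models satisfying a second-moment condition, we bound the time-averaged log-loss of the diffusion filter of Kayaalp \emph{et al.} whenever a local measure of information exceeds the largest entropy of a transition. The bound involves neither the number of states nor a mixing coefficient. We then prove converses for a shift register observed through Gaussian images. When entropy and signal strength grow in proportion, the supremum of the rates tracked by label-neutral, log-Lipschitz pooling rules that respect unanimous odds equals the information in the best single neighborhood. These rules include geometric and arithmetic averaging. A fusion center, in comparison, reaches the information in the whole network. For the diffusion filter we obtain the exact capacity at every step size on homogeneous networks, and a converse at fixed signal strength. Finally, if the agents know the initial state and delete beliefs below a threshold, the same filter tracks the register up to the centralized limit on every connected graph, over horizons as long as a power of the number of states.
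\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{elief} sharing lets a network perform inference without a fusion center. Each agent updates a distribution over the hypotheses with its own data and pools it with those of its neighbors. For a fixed hypothesis and independent observations, a connected network learns the truth in this way whenever a fusion center does.

A moving state creates new uncertainty at every step, and the observations must remove it at least as quickly. Kayaalp, Bordignon, Vlaski, Matta, and Sayed \cite{source} proposed the diffusion hidden Markov model (HMM) strategy, or DHS, to follow rapidly changing states with one exchange per step. They bounded its divergence from the centralized filter by a multiple of $1/(1-\kappa)$, where $\kappa$ is the Dobrushin coefficient of the chain. That bound rests on the chain forgetting its past, and they left open how to account for the informativeness of the observations. It therefore does not tell us whether many weak sensors can jointly follow a state that is too fast for any few of them.

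We answer this question in a Gaussian tracking model. Under the usual pooling rules they cannot. Information from outside one neighborhood adds nothing to the asymptotic tracking capacity, even though each innovation stays in the state long enough to be discussed by the whole network. Deleting unlikely hypotheses removes this limit. The contributions are as follows.
\begin{itemize}
\item In Sec.~\ref{sec:ach}, we bound the log-loss of the DHS for general finite HMMs in terms of information, transition entropy, and second moments. No ergodicity is assumed.
\item In Sec.~\ref{sec:conv}, we prove two converses for a shift register in Gaussian noise. The first concerns the DHS at fixed signal strength. The second covers a broad class of pooling rules when entropy and signal strength grow in proportion.
\item In Sec.~\ref{sec:prune}, we show that in the same model a pruned DHS reaches the centralized threshold on every connected graph. It needs a known initial state, and the guarantee lasts for a power of the number of states.
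\item In Sec.~\ref{sec:cap}, we combine these results into exact capacities. For $K$ identical sensors on a regular graph with neighborhoods of size $D$, the capacity of pooling is $D$ times that of one sensor. The capacity with pruning is $K$ times that of one sensor.
\end{itemize}

\section{Related Work}

\subsection{Distributed State Estimation}

The closest works are \cite{source} and its conference version \cite{conf}. The filters in \cite{hlinka,kalogerias} run many consensus iterations per observation, and the filter in \cite{bandy} uses one iteration when the likelihoods vary slowly. Consensus has also been used to decode a fixed block of received symbols \cite{zhu}. For linear Gaussian systems, Battistelli and Chisci \cite{battistelli} showed that one round of geometric averaging gives bounded errors under collective observability. Our converses show that, for finite HMMs, enough collective information does not give errors that are bounded uniformly in the number of states.

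\subsection{Social Learning}

Learning a fixed state is well understood for geometric averaging \cite{nedic,lalitha} and for broad axiomatic classes of rules \cite{molavi}. Our class of rules is in the spirit of \cite{molavi}. Arithmetic and geometric averaging are compared in \cite{aaga}, and \cite{carpentiero} studies limits that the graph imposes on decentralized decisions. Adaptive social learning \cite{asl,slow} addresses states that change rarely. The work \cite{dgh} finds failures of aggregation for a Gaussian autoregressive state when signals lack diversity. It is classical that geometric pooling does not commute with marginalization \cite{genest}. Theorem~\ref{th:dhs} measures what this fact costs a filter.

\subsection{Centralized Tracking and Decoding}

For a single observer, thresholds that compare signal strength with path entropy appear in the detection of paths and random walks \cite{maze,agaskar}. They also appear in the inference of trajectories on trees \cite{kim,gerbino}; see \cite{mcculloch} for lattices. We use the observation model of these works and claim no novelty for the centralized threshold. To our knowledge, the corresponding thresholds for belief sharing have not been determined before.

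Several of our tools are borrowed. The drift argument is Kingman's \cite{kingman}, and a reflected-walk picture of the centralized filter appears in \cite{gerbino}. Our information measure resembles the generalized mutual information of mismatched decoding \cite{merhav}. Threshold pruning comes from trellis decoding \cite{simmons}, and we analyze it with Gallager's fractional moments \cite{gallager}.

\smallskip
\noindent\textbf{Notation:} We use natural logarithms and write $x^+=\max\{x,0\}$. For a function $f$ on a finite set, $\bar f$ is its uniform average.

\section{Problem Formulation}

A Markov chain $\tr_i$ with kernel $\bT(\theta|\theta')$ moves on a set $\Theta$ of $H\ge2$ states. At time $i\ge1$, each of $K$ agents receives an observation $\xi_{k,i}$. Let $\cG_i$ be the $\sigma$-field generated by the states and observations up to time $i$. The following three assumptions hold throughout.

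\begin{assumption}[\textbf{Observations}]
Given the state trajectory, the observations are independent over agents and time, and $\xi_{k,i}$ has likelihood $L_k(\cdot|\tr_i)$. The likelihoods of each agent have a common support.
\end{assumption}

\begin{assumption}[\textbf{Network}]
The graph is undirected and connected, and the neighborhood $\cN_k$ includes $k$. The weights $A=[a_{\ell k}]$ are positive for $\ell\in\cN_k$ and zero otherwise, and $\sum_\ell a_{\ell k}=1$.
\end{assumption}

The matrix $A$ has a positive Perron vector $v$ with $Av=v$ and $\sum_kv_k=1$, and $[A^j]_{\ell k}\to v_\ell$ geometrically.

\begin{assumption}[\textbf{Initialization}]
The state $\tr_0$ and the initial beliefs $\mu_{k,0}$ are deterministic, and $\mu_{k,0}(\tr_0)>0$. We call the initialization \emph{exact} if $\mu_{k,0}(\tr_0)=1$ for all $k$.
\end{assumption}

\subsection{Performance Measure}

Let $\mu_{k,i}$ be the belief of agent $k$ at time $i$. We define the rank of the true state and the associated risk by
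\begin{equation}
\rho_{k,i}=\big|\{\theta:\mu_{k,i}(\theta)\ge\mu_{k,i}(\tr_i)\}\big|,\qquad
\cR_k(N)=\frac1N\sum_{i=1}^N\E\log\rho_{k,i}.
\end{equation}
The risk lies between $0$ and $\log H$. Since
\begin{equation}\label{eq:rankloss}
\log\rho_{k,i}\le-\log\mu_{k,i}(\tr_i),
\end{equation}
a lower bound on the risk is also a lower bound on the log-loss. It further shows that no increasing recalibration of the beliefs can help. The optimality gap $J_{k,i}$ of \cite{source} is the expected log-loss of agent $k$ minus that of the centralized posterior.

\subsection{Gaussian Images and the Shift Register}

In the \emph{Gaussian image model}, every agent sees one noisy pixel per state:
\begin{equation}\label{eq:image}
\xi_{k,i}(\theta)=\sqrt{s_k}\,\mathbf 1\{\theta=\tr_i\}+z_{k,i}(\theta),\qquad\theta\in\Theta.
\end{equation}
Here $s_k>0$, and the $z_{k,i}(\theta)$ are standard normal, independent of each other and of the chain. Thus $L_k(\xi|\theta)\propto\exp\{\sqrt{s_k}\,\xi(\theta)\}$. The Kullback--Leibler divergence of an image from pure noise is $I_k=s_k/2$. We write $\Itot=\sum_kI_k$.

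The \emph{shift register} has states $\Theta=\{0,\dots,d-1\}^m$, where $d,m\ge2$, so that $H=d^m$. Write a state as $(u,x)$, where $u$ is its oldest digit and $x$ holds the other $m-1$ digits. The next state is $(x,u')$, with $u'$ uniform. Equivalently, $\tr_i=d\,\tr_{i-1}+u'\pmod H$, which is a discretized unstable system. The entropy rate is $\log d$. The chain has $\kappa=1$, although it mixes perfectly in $m$ steps. We refer to this chain with observations \eqref{eq:image} as the \emph{register model}.

In the \emph{scaled} register model, we fix positive numbers $R$ and $\iota_k$ and set
\begin{equation}\label{eq:scale}
d=\lceil e^{nR}\rceil,\qquad I_k=n\iota_k.
\end{equation}
The parameter $n$ plays the role of the block length in channel coding.

\section{Decentralized Bayesian Filtering}

\subsection{Diffusion HMM Filtering}

Given step sizes $\gamma_k>0$, the DHS repeats
\begin{align}
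\eta_{k,i}(\theta)&=\sum_{\theta'}\bT(\theta|\theta')\mu_{k,i-1}(\theta')&&\text{(Evolve)}\label{eq:evolve}\\
\psi_{k,i}(\theta)&\propto L_k(\xi_{k,i}|\theta)^{\gamma_k}\eta_{k,i}(\theta)&&\text{(Adapt)}\label{eq:adapt}\\
\mu_{k,i}(\theta)&\propto\prod_{\ell\in\cN_k}\psi_{\ell,i}(\theta)^{a_{\ell k}}&&\text{(Combine)}.\label{eq:combine}
\end{align}
The algorithm in \cite{source} has a symmetric $A$ and a common step size. New data enter $\mu_{k,i}$ through the score
\begin{equation}
y_{k,i}(\theta)=\sum_\ell a_{\ell k}\gamma_\ell\log L_\ell(\xi_{\ell,i}|\theta).
\end{equation}
Under \eqref{eq:image} we drop the terms that do not depend on $\theta$, and obtain
\begin{equation}\label{eq:score}
y_{k,i}(\theta)=\sum_\ell a_{\ell k}\gamma_\ell\sqrt{s_\ell}\,\xi_{\ell,i}(\theta)
=\alpha_k\mathbf 1\{\theta=\tr_i\}+\beta_k\zeta_{k,i}(\theta).
\end{equation}
For fixed $k$ and $i$ the $\zeta_{k,i}(\theta)$ are independent standard normal variables, and
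\begin{equation}
\alpha_k=\sum_\ell a_{\ell k}\gamma_\ell s_\ell,\qquad
\beta_k^2=\sum_\ell a_{\ell k}^2\gamma_\ell^2s_\ell.
\end{equation}

\subsection{Alternative Pooling Rules}

A pooling rule for agent $k$ maps beliefs $(\psi_\ell)_{\ell\in\cN_k}$ whose supports intersect to a belief $\mu$. It replaces step \eqref{eq:combine}.

\begin{definition}[\textbf{Admissible rules}]
A pooling rule is admissible with constant $\Lambda\ge1$ if it has the following properties.
\begin{itemize}
\item[(P1)] \emph{Label neutrality.} Applying one permutation of $\Theta$ to all inputs applies that permutation to the output.
\item[(P2)] \emph{Unanimous odds.} For $c>0$, if $\psi_\ell(\theta)\le c\,\psi_\ell(\theta')$ for all $\ell\in\cN_k$, then $\mu(\theta)\le c\,\mu(\theta')$.
\item[(P3)] \emph{Log-Lipschitz continuity.} If every input entry changes by a factor in $[e^{-\delta},e^\delta]$, every output entry changes by a factor in $[e^{-\Lambda\delta},e^{\Lambda\delta}]$.
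\end{itemize}
\end{definition}

Suppose $f\ge0$ is nondecreasing and homogeneous of degree one, with $f(1,\dots,1)>0$. Then $\mu(\theta)\propto f((\psi_\ell(\theta))_{\ell\in\cN_k})$ is admissible with $\Lambda=2$. Examples are weighted geometric and arithmetic averages, all other power means, the minimum, the maximum, and the median. Different agents may use different rules. By (P2), every agent always gives the true state positive mass, so the recursion is well defined.

\section{Tracking with Informative Observations}\label{sec:ach}

Fix $\lambda\in(0,1]$. For a state $\theta$ and a distribution $\nu$ on $\Theta\setminus\{\theta\}$, define the evidence for $\theta$ against $\nu$ and the cost of a transition by
\begin{align}
g_{k,i}(\theta,\nu)&=-\log\sum_{\theta'}\nu(\theta')e^{\lambda(y_{k,i}(\theta')-y_{k,i}(\theta))},\\
h_\lambda(\theta|\theta')&=-\lambda\log\bT(\theta|\theta')+\log\max_{\vartheta'}\sum_\vartheta\bT(\vartheta|\vartheta')^\lambda.
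\end{align}
For $\lambda=1$, the mean cost is the entropy of $\bT(\cdot|\theta')$. If every state has $d$ equally likely successors, the cost is $\log d$ for all $\lambda$.

For numbers $c_1,\dots,c_K$ with average $c=\sum_kv_kc_k$, the equations
\begin{equation}\label{eq:poisson}
\phi_k-\sum_\ell a_{\ell k}\phi_\ell=c-c_k,\qquad\min_k\phi_k=0
\end{equation}
have a unique solution, because $A$ is irreducible. We call $\Phi=\max_k\phi_k$ the \emph{imbalance} of $(c_k)$. It is zero when the $c_k$ are equal.

\begin{theorem}[\textbf{Information exceeding entropy}]\label{th:ach}
Consider the DHS for any finite HMM. Suppose that, for all $k,\theta,\nu,\theta'$,
\[
\E[g_{k,i}(\theta,\nu)\mid\tr_i=\theta]\ge G_k,\qquad
\E[h_\lambda(\tr_i|\theta')\mid\tr_{i-1}=\theta']\le h,
\]
and that both variables have conditional second moment at most $\sigma^2/4$. Let $G=\sum_kv_kG_k$, and let $\Phi$ be the imbalance of $(G_k)$. If $G>h$ and the initialization is exact, then for every $N\ge1$,
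\begin{equation}\label{eq:ach}
\frac1N\sum_{i=1}^N\sum_kv_k\E[-\log\mu_{k,i}(\tr_i)]
\le\frac1\lambda\left(\Phi+\frac{(\sigma+\Phi)^2+5}{G-h}\right).
\end{equation}
For any other initialization, the bound holds for the upper limit as $N\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

The same bound applies to the averaged risk and to the averaged optimality gap. It remains finite when $\kappa=1$.

For Gaussian images and any transition kernel, Jensen's inequality and \eqref{eq:score} allow the choice
\begin{equation}\label{eq:G}
G_k=\lambda\alpha_k-\frac{\lambda^2\beta_k^2}{2}
=\sum_\ell I_\ell\big[1-(1-\lambda\gamma_\ell a_{\ell k})^2\big].
\end{equation}
The second moment of $g_{k,i}$ is bounded independently of $H$. Indeed, $\log\sum_{\theta'}\nu(\theta')e^{\lambda\beta_k\zeta_{k,i}(\theta')}$ is at least $\lambda\beta_k\sum_{\theta'}\nu(\theta')\zeta_{k,i}(\theta')$. By Markov's inequality, it exceeds $\beta_k^2/2+t$ with probability at most $e^{-t}$. Hence
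\begin{equation}\label{eq:gmoment}
\|g_{k,i}\|_2\le\alpha_k+2\beta_k+\beta_k^2/2+\sqrt2.
\end{equation}

The DHS on the complete graph, with $a_{\ell k}=1/K$, $\gamma_k=K$, and exact initialization, is the centralized filter. For it, \eqref{eq:G} with $\lambda=1$ gives $G=\Itot$. On other graphs, $G_k$ is at most $\sum_{\ell\in\cN_k}I_\ell$. The next section shows that this restriction to one neighborhood is a property of the algorithm.

\section{Loss of Track}\label{sec:conv}

\subsection{The Diffusion Strategy}

For independent standard normal variables $\zeta_1,\dots,\zeta_d$, let
\begin{equation}
\Psi_d(\beta)=\E\log\sum_{u=1}^de^{\beta\zeta_u}\ \ge\ \beta\,\E\max_u\zeta_u.
\end{equation}

\begin{theorem}[\textbf{Converse at fixed signal strength}]\label{th:dhs}
Consider the DHS in the register model, and suppose that
\begin{equation}\label{eq:fail}
\sum_kv_k\alpha_k<\sum_kv_k\Psi_d(\beta_k).
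\end{equation}
There is a constant $C$, depending only on $d$, $A$, $(\gamma_k)$, and $(s_k)$, such that for all $m\ge2$, all $N\ge m^3$, every initialization, and every agent,
\begin{equation}
\cR_k(N)\ge\log H-C(\log H)^{9/10}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dhs}.
\end{proof}

\begin{itemize}
\item \textbf{Severity}: To leading order, the risk is that of an agent with no data. This holds even if the agents start from the true state. If also $\Itot>\log d$ and the initialization is exact, the centralized log-loss is bounded on average. The time-averaged optimality gap is then at least $(1-o(1))\log H$.
\item \textbf{Mechanism}: Step \eqref{eq:evolve} sums over the predecessors of a state. Each agent's sum favors the predecessors that best fit the recent noise in its own neighborhood. Step \eqref{eq:combine} then merges these gains, although they come from different trajectories. The right side of \eqref{eq:fail} is a lower bound on the resulting growth of false states, and the left side is the growth along the true trajectory.
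\item \textbf{Example}: Take a ring with weights $1/3$, a binary register, $s_k=s$, and $\gamma_k=\gamma$. Since $\E\max\{\zeta_1,\zeta_2\}=1/\sqrt\pi$, condition \eqref{eq:fail} holds whenever $s<1/(3\pi)$. At $s=0.1$, a fusion center needs only $14$ sensors for a risk bounded in $m$. The DHS loses track for every number of agents and every $\gamma$.
\end{itemize}

\subsection{All Admissible Rules}

\begin{theorem}[\textbf{The neighborhood limit}]\label{th:all}
Consider the scaled register model with fixed step sizes, and suppose that
\begin{equation}
R>\max_k\sum_{\ell\in\cN_k}\iota_\ell.
\end{equation}
Let the agents use admissible rules whose constant $\Lambda$ does not depend on $n$. There is a constant $C$, independent of $m$ and of the rules, such that for every $m\ge2$, every initialization, and every agent,
\begin{equation}
\lim_{n\to\infty}\ \inf_{i\ge Cm^{3/2}}\Prob(\rho_{k,i}\ge H/d)=1.
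\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

Thus the ranking held by any agent is worth at most one of the $m$ digits of the state. The length $m$ may be far larger than the diameter and the mixing time of the graph.

\section{Recovering the Centralized Threshold}\label{sec:prune}

The mechanism above requires a state to have several predecessors with positive belief. This suggests deleting false trajectories before they merge. The \emph{pruned DHS} uses $\gamma_k=1/v_k$, which equals $K$ for doubly stochastic weights. It adds one operation after \eqref{eq:combine}:
\begin{equation}\label{eq:prune}
\text{set to zero every entry with }\mu_{k,i}(\theta)<\tau\text{, and renormalize}\qquad\text{(Prune)}.
\end{equation}
If \eqref{eq:combine} or \eqref{eq:prune} leaves no positive entry, the agent adopts an arbitrary point mass. There is still one exchange per step, and each message has at most $d/\tau$ nonzero entries. Pruning violates (P2) and (P3), so Theorem~\ref{th:all} does not apply.

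\begin{theorem}[\textbf{Pruned diffusion}]\label{th:prune}
Consider the pruned DHS in the register model with exact initialization, and suppose that $\Itot>\log d$. Choose $\omega\in(0,1/2]$ so that
\[
c=\omega\Big(\Itot-\frac{\log d}{1-\omega}\Big)>0,
\qquad\text{and let}\qquad
B_A=\max_k\sum_{j\ge1}\sum_\ell I_\ell\Big(1-\frac{[A^j]_{\ell k}}{v_\ell}\Big)^2<\infty.
\]
If $e^{-cm/(2\omega)}\le\tau\le1/2$, then for every agent and every $N\ge1$,
\begin{equation}\label{eq:prunebound}
\cR_k(N)\le\frac1\omega\log\Big(1+\frac{e^{B_A}}c\Big)
+NKe^{B_A}\Big(1+\frac2c\Big)\tau^\omega\log H.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:prune}.
\end{proof}

For large $m$ and any horizon $N\le H^{c/(2\log d)}/\log H$, the choice $\tau=(N\log H)^{-1/\omega}$ bounds the risk independently of $m$ and $N$. In the ring example with $K\ge14$ and $N=m^3$, pruning reduces the risk from $(1-o(1))\log H$ to a constant. It also reduces the number of entries in a message from $H$ to a power of $\log H$.

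\section{Tracking Capacity}\label{sec:cap}

\begin{definition}[\textbf{Capacity}]
A strategy tracks at rate $R$ if, in the scaled register model with exact initialization,
\begin{equation}\label{eq:capdef}
\limsup_{n\to\infty}\ \sup_{m\ge2}\ \max_k\frac{\cR_k(m^3)}n<\infty.
\end{equation}
Its capacity is the supremum of these rates. Weights, step sizes, and $\Lambda$ are held fixed as $n$ and $m$ vary, while the pruning threshold may depend on $n$, $m$, and $R$.
\end{definition}

Condition \eqref{eq:capdef} says that the uncertainty amounts to a bounded number of digits, however long the register is. Replacing $m^3$ by a higher power of $m$ does not change the following result or its proof.

\begin{theorem}[\textbf{Capacities}]\label{th:cap}
In the scaled register model on any connected graph:
\begin{itemize}
\item[(a)] The pruned DHS has capacity $\sum_k\iota_k$. No strategy, centralized or not, has a larger capacity.
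\item[(b)] The supremum of the capacity over admissible rules and step sizes is $\max_k\sum_{\ell\in\cN_k}\iota_\ell$. The supremum over the weights and step sizes of the DHS is the same.
\item[(c)] Suppose that $\iota_k=\iota$, $\gamma_k=\gamma$, and $\sum_\ell a_{\ell k}^2=1/D$ for all $k$. Then the capacity of the DHS is
\begin{equation}\label{eq:capdhs}
\begin{cases}
\iota\,(2\gamma-\gamma^2/D),&\gamma\le D,\\
\iota\,D,&\gamma\ge D.
\end{cases}
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

For identical sensors, the theorem has the following consequences.
\begin{itemize}
\item \textbf{Network size and connectivity}: On a regular graph with uniform weights, $D=|\cN_k|$. At a given degree, neither more agents nor a larger spectral gap increases the capacity of the DHS.
\item \textbf{Choice of average}: On such a graph, geometric averaging with $\gamma\ge D$ attains the value in (b). Arithmetic averaging therefore cannot have a larger capacity.
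\item \textbf{Several exchanges per step}: Performing \eqref{eq:combine} $r$ times replaces $A$ by $A^r$. For symmetric weights invariant under a vertex-transitive group, the best capacity over $\gamma$ becomes $\iota/[A^{2r}]_{kk}$. On a ring with weights $1/3$, this is of order $\iota\min\{\sqrt r,K\}$. The DHS there needs on the order of $K^2$ exchanges per step to reach a fixed fraction of the capacity that pruning reaches with one.
\end{itemize}

\section{Concluding Remarks}

We bounded the loss of diffusion filtering by comparing information with transition entropy. In the register model, admissible pooling has the capacity of one neighborhood, and pruned diffusion has the capacity of the whole network.

Three questions remain open. Theorems~\ref{th:ach} and~\ref{th:dhs} do not determine the exact DHS threshold for finite $d$, or in general when the $\beta_k$ differ. Theorem~\ref{th:all} is proved only as $n\to\infty$. Finally, we have not analyzed how a pruned filter can acquire an unknown state or recover a lost one, which a guarantee over unlimited time would require.

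\appendices

\section{An Auxiliary Lemma}

\begin{lemma}[\textbf{Drift bound}]\label{lem:drift}
Let $X_{k,i}\ge0$ be adapted to a filtration $(\cG_i)$, with $\E X_{k,0}^2<\infty$. Suppose that for $i\ge1$,
\[
X_{k,i}\le\log\Big(\exp\Big\{\sum_\ell a_{\ell k}X_{\ell,i-1}+Z_{k,i}\Big\}+e^{r_{k,i}}\Big),
\]
where $r_{k,i}\ge0$, $\E r_{k,i}^2\le1$, $\E Z_{k,i}^2\le\sigma^2$, and $\E[Z_{k,i}|\cG_{i-1}]\le-c_k$. Let $c=\sum_kv_kc_k>0$, and let $\Phi$ be the imbalance of $(c_k)$. Then
\[
\sum_{i=1}^N\sum_kv_k\E X_{k,i}\le N\Phi+\frac{N[(\sigma+\Phi)^2+5]+\sum_kv_k\E X_{k,0}^2}{c}.
\]
\end{lemma}

\begin{proof}
With $\phi$ from \eqref{eq:poisson}, set
\[
X'_{k,i}=(X_{k,i}-\phi_k)^+,\qquad Z'_{k,i}=Z_{k,i}+c_k-c,\qquad
S_{k,i}=\sum_\ell a_{\ell k}X'_{\ell,i-1}\ge0.
\]
Since $\phi_k\ge0$, we have $0\le X'_{k,i}\le\log(e^{S_{k,i}+Z'_{k,i}}+e^{r_{k,i}})$. Moreover, $\E[Z'_{k,i}|\cG_{i-1}]\le-c$ and $\|Z'_{k,i}\|_2\le\sigma+\Phi$.

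For real $x$ and $r\ge0$,
\[
\log^2(e^x+e^r)\le x^2+(r+1)^2+1.
\]
If $x\le r$, this holds because the logarithm lies in $[0,r+1]$. If $x>r$, the logarithm is at most $x+e^{r-x}$, whose square is at most $x^2+2r+2/e+1$. Therefore
\[
\E(X'_{k,i})^2\le\E S_{k,i}^2-2c\,\E S_{k,i}+(\sigma+\Phi)^2+5.
\]
By convexity and $Av=v$, we have $\sum_kv_kS_{k,i}^2\le\sum_kv_k(X'_{k,i-1})^2$ and $\sum_kv_kS_{k,i}=\sum_kv_kX'_{k,i-1}$. Average the last display with weights $v_k$ and sum over $i=1,\dots,N+1$. The squares telescope. The claim follows from $N+1\le2N$ and $X_{k,i}\le X'_{k,i}+\Phi$.
\end{proof}

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}

Define
\[
X_{k,i}=\log\sum_\theta\Big(\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\tr_i)}\Big)^\lambda
\ \ge\ -\lambda\log\mu_{k,i}(\tr_i)\ \ge\ 0,
\]
and let $h_i=h_\lambda(\tr_i|\tr_{i-1})$. The function $t^\lambda$ is subadditive, and $\eta_{\ell,i}(\tr_i)\ge\bT(\tr_i|\tr_{i-1})\mu_{\ell,i-1}(\tr_{i-1})$. Hence
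\[
\sum_\theta\Big(\frac{\eta_{\ell,i}(\theta)}{\eta_{\ell,i}(\tr_i)}\Big)^\lambda\le e^{X_{\ell,i-1}+h_i}.
\]
Put $b(\theta)=\prod_{\ell\in\cN_k}(\eta_{\ell,i}(\theta)/\eta_{\ell,i}(\tr_i))^{\lambda a_{\ell k}}$. H\"older's inequality gives $\sum_\theta b(\theta)\le\exp\{\sum_\ell a_{\ell k}X_{\ell,i-1}+h_i\}$.

Let $\nu$ be proportional to $b$ on $\Theta\setminus\{\tr_i\}$, or uniform there if $b$ vanishes on that set. Then
\[
e^{X_{k,i}}=1+\sum_{\theta\ne\tr_i}b(\theta)e^{\lambda(y_{k,i}(\theta)-y_{k,i}(\tr_i))}
\le1+\exp\Big\{\sum_\ell a_{\ell k}X_{\ell,i-1}+h_i-g_{k,i}(\tr_i,\nu)\Big\}.
\]
The distribution $\nu$ is determined by $\cG_{i-1}$ and $\tr_i$. Thus $Z_{k,i}=h_i-g_{k,i}(\tr_i,\nu)$ satisfies $\E[Z_{k,i}|\cG_{i-1}]\le h-G_k$ and $\|Z_{k,i}\|_2\le\sigma$. Apply Lemma~\ref{lem:drift} with $r_{k,i}=0$ and $c_k=G_k-h$. The initial value $X_{k,0}$ is finite, and it is zero under exact initialization. \qed

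\section{Properties of the Register Model}

We use the following Gaussian inequalities \cite[Theorems 3.20 and 5.6]{blm}. If $f$ is an $L$-Lipschitz function of a standard normal vector, then
\begin{equation}\label{eq:conc}
\operatorname{Var}f\le L^2,\qquad\Prob(f-\E f>t)\le e^{-t^2/(2L^2)}\quad(t>0).
\end{equation}

Write $\tr_i=(u_i^\circ,x_i^\circ)$ and $\Gamma=\max_\ell\gamma_\ell\sqrt{s_\ell}$. The evolve step reads
\begin{equation}\label{eq:regevolve}
\eta_{k,i+1}(x,u')=\frac1d\sum_u\mu_{k,i}(u,x).
\end{equation}
For $i\ge m$, let $\cH_i$ be generated by the entire state trajectory and the noise up to time $i-m$. Define
\[
O_i=2\Gamma\sum_{j=i-m+1}^i\max_{\ell,\theta}|\xi_{\ell,j}(\theta)|,\qquad
p_{k,i}(x)=\log\sum_{u\ne u_i^\circ}\mu_{k,i}(u,x).
\]

\begin{lemma}[\textbf{Range, symmetry, and continuity}]\label{lem:reg}
For admissible rules and $i\ge m$:
\begin{itemize}
\item[(a)] $\mu_{k,i}(\theta)\le e^{O_i}\mu_{k,i}(\theta')$ for all $\theta,\theta'$. In particular, all beliefs are positive.
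\item[(b)] Given $\cH_i$, the law of $p_{k,i}(x)$ does not depend on $x$.
\item[(c)] Given $\cH_i$, $p_{k,i}(x)$ is a $(2\Lambda)^m\Gamma\sqrt m$-Lipschitz function of the noise at times $i-m+1,\dots,i$. For the DHS, $p_{k,i}(x)-p_{k,i}(x')$ is $2\Gamma\sqrt m$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use induction on $t=0,\dots,m$. The claim is that, at time $i-m+t$, the inequality holds for states sharing their first $m-t$ digits, with only the first $t$ terms of $O_i$. For $t=0$ the two states coincide. For $t\ge1$, pair the predecessors of the two states according to their oldest digit. Paired predecessors share $m-t+1$ digits, so \eqref{eq:regevolve} preserves the previous bound. Adaptation adds at most the next term of $O_i$, and pooling preserves the bound by (P2).

(b) Fix a word $\chi\in\{0,\dots,d-1\}^{m-1}$. For $0\le j\le m-1$, define a permutation $\pi_j$ of $\Theta$ as follows. If digit $j+1$ equals $u_i^\circ$, leave the state unchanged. Otherwise, add the first $m-1-j$ digits of $\chi$, modulo $d$, to digits $j+2,\dots,m$. Let $\pi_m$ be the identity.

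A transition $\theta'\to\theta$ is possible exactly when $\pi_{j+1}\theta'\to\pi_j\theta$ is possible. Also, $\pi_j$ fixes $\tr_{i-j}$, since digit $j+1$ of that state is $u_i^\circ$. Relabeling all agents' noise at each time $i-j$ by $\pi_j$ preserves its conditional law. By (P1), it relabels the beliefs in the same way. At time $i$ this translates the argument of $p_{k,i}$ by $\chi$, which was arbitrary.

(c) Perturb the noise at time $j$ by at most $\epsilon_j$ in each coordinate. Suppose the beliefs at time $j-1$ change by factors within $e^{\pm\delta}$. Evolution preserves this bound, and normalization at most doubles a logarithmic bound. By (P3), the beliefs at time $j$ change by factors within $e^{\pm2\Lambda(\delta+\Gamma\epsilon_j)}$. The first claim follows because $\sum_j\epsilon_j$ can be taken to be at most $\sqrt m$ times the Euclidean norm of the perturbation.

For the DHS, omitting all normalizations after time $i-m$ only rescales each belief vector. The unnormalized entries change by factors within $\exp\{\pm\Gamma\sum_j\epsilon_j\}$. This gives the second claim.
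\end{proof}

\section{Proof of Theorem~\ref{th:dhs}}\label{app:dhs}

Constants $C$ may change from line to line and depend only on the parameters named in the theorem. We may assume that $m$ is large. For $i\ge m$, let $w_{k,i}$ be $\log\mu_{k,i}$ minus its uniform average, and let
\[
q_{k,i}(x)=\log\sum_ue^{w_{k,i}(u,x)}.
\]
For $i>m$ the DHS takes the form
\begin{equation}\label{eq:centered}
w_{k,i}=y_{k,i}-\bar y_{k,i}+b_{k,i},\qquad
b_{k,i}(x,u')=\sum_\ell a_{\ell k}\big(q_{\ell,i-1}(x)-\bar q_{\ell,i-1}\big),
\end{equation}
where $\bar b_{k,i}=0$. The Gaussian tail bound and a union bound over the $KH$ pixels give $\E O_i^2\le Cm^3$. Let $\cG_i'$ be generated by $\cG_{i-1}$ and $\tr_i$.

\emph{Step 1: The true state is not far above average.} Define
\begin{gather*}
Y_{k,i}=q_{k,i}(x_i^\circ)-\bar q_{k,i},\qquad F_{k,i}=p_{k,i}(x_i^\circ)-\bar p_{k,i},\\
Q_{k,i}=\bar q_{k,i}+\bar y_{k,i}=\frac1{d^{m-1}}\sum_x\log\sum_ue^{(b_{k,i}+y_{k,i})(u,x)}.
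\end{gather*}
Note that $b_{k,i}(\tr_i)=\sum_\ell a_{\ell k}Y_{\ell,i-1}$. Separate the term $u=u_i^\circ$ in $q_{k,i}(x_i^\circ)$. The other terms contribute at most $e^{F_{k,i}}$ to $e^{Y_{k,i}}$, because removing $u_i^\circ$ from every sum can only decrease $\bar q_{k,i}$. Thus
\begin{equation}\label{eq:Yrec}
e^{Y_{k,i}}\le\exp\Big\{\sum_\ell a_{\ell k}Y_{\ell,i-1}+y_{k,i}(\tr_i)-Q_{k,i}\Big\}+e^{F_{k,i}}.
\end{equation}

The function $b\mapsto\E\log\sum_ue^{b_u+\beta\zeta_u}$ on $\mathbb R^d$ is convex and symmetric. It is therefore at least $\bar b+\Psi_d(\beta)$. Dropping the nonnegative signal term in \eqref{eq:score} and using $\bar b_{k,i}=0$, we obtain $\E[Q_{k,i}|\cG_i']\ge\Psi_d(\beta_k)$. Consequently,
\[
y_{k,i}(\tr_i)-Q_{k,i}\le Z_{k,i}:=y_{k,i}(\tr_i)-\Psi_d(\beta_k)-\big(Q_{k,i}-\E[Q_{k,i}|\cG_i']\big).
\]
We have $\E[Z_{k,i}|\cG_{i-1}]=\alpha_k-\Psi_d(\beta_k)$. Given $\cG_i'$, the variable $Q_{k,i}$ is $\beta_k$-Lipschitz in $\zeta_{k,i}$, so \eqref{eq:conc} gives $\E Z_{k,i}^2\le C$.

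By Lemma~\ref{lem:reg}, given $\cH_i$ the variable $F_{k,i}$ has mean zero and is $2\Gamma\sqrt m$-Lipschitz. Choose $B>0$ with $B^2=8\Gamma^2m\log(1+8\Gamma^2m)$, and put $r_{k,i}=(F_{k,i}-B)^+$. Then
\[
\E r_{k,i}^2\le\int_0^\infty2t\,e^{-(B^2+t^2)/(8\Gamma^2m)}\,dt\le1.
\]
By \eqref{eq:Yrec}, the variables $X_{k,i}=(Y_{k,i}-B)^+$ satisfy the hypotheses of Lemma~\ref{lem:drift} from time $m$ onward. The drift condition is \eqref{eq:fail}, and $|Y_{k,m}|\le O_m$. Since $N\ge m^3$, the lemma gives $\sum_{i=m}^N\E X_{k,i}\le CN$. Together with \eqref{eq:centered}, this yields
\begin{equation}\label{eq:step1}
\sum_{i=m+1}^N\E\,w_{k,i}(\tr_i)^+\le CN\sqrt{m\log m}.
\end{equation}

\emph{Step 2: The centering terms are bounded on average.} Jensen's inequality gives $\bar q_{k,i}\ge\log d>0$. Let $V_{k,i}=\log\sum_\theta e^{w_{k,i}(\theta)}$, so that $0\le V_{k,i}\le\log H+O_i$. By H\"older's inequality,
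\[
\sum_\theta e^{b_{k,i}(\theta)}\le d\exp\Big\{\sum_\ell a_{\ell k}(V_{\ell,i-1}-\bar q_{\ell,i-1})\Big\}.
\]
Jensen's inequality given $\cG_i'$, together with $\E\bar y_{k,i}\ge0$, now gives
\[
\E V_{k,i}\le\alpha_k+\frac{\beta_k^2}2+\log d+\sum_\ell a_{\ell k}\E(V_{\ell,i-1}-\bar q_{\ell,i-1}).
\]
Averaging with weights $v_k$ and telescoping, we find that for each $k$,
\begin{equation}\label{eq:step2}
\sum_{i=m}^N\E\bar q_{k,i}\le CN.
\end{equation}

\emph{Step 3: Many states outrank the true state.} Let $\pi(u,x)=(x,u)$. This is a permutation of $\Theta$ made of possible transitions. Put $t=\lceil m^{3/5}\rceil$, and fix $k$ and $i\ge m+t$. Iterate \eqref{eq:centered} $t$ times, using $q_{\ell,j}(x)\ge w_{\ell,j}(u,x)$ and $\xi\ge z$. For every $\theta$ this gives
\begin{equation}\label{eq:rotate}
w_{k,i}(\pi^t\theta)-w_{k,i}(\tr_i)\ge f(\theta)+U(\theta)-W_i,
\end{equation}
where
\begin{align*}
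f(\theta)&=\sum_\ell[A^t]_{\ell k}\,w_{\ell,i-t}(\theta),\\
U(\theta)&=\sum_{j=0}^{t-1}\sum_\ell[A^{j+1}]_{\ell k}\gamma_\ell\sqrt{s_\ell}\,z_{\ell,i-j}(\pi^{t-j}\theta),\\
W_i&=w_{k,i}(\tr_i)^++\sum_{j=0}^{t-1}\sum_\ell\big(|\bar y_{\ell,i-j}|+\bar q_{\ell,i-j-1}\big).
\end{align*}
We treat the three terms in turn.

First, $\bar f=0$ and $f\le O_{i-t}$. Except with probability $C/m$, we have $O_{i-t}\le m^2$. In that case at least $H/(m^2+1)$ states satisfy $f(\theta)\ge-1$.

Second, the $U(\theta)$ are independent and identically distributed centered Gaussian variables, independent of $\cG_{i-t}$. Their variance is at least $t\min_\ell\gamma_\ell^2s_\ell/K$. Hence
\[
\Prob\big(U(\theta)\ge m^{7/10}+1\big)\ge e^{-Cm^{4/5}}.
\]
Apply Chebyshev's inequality to the conditional binomial count. Except with probability $C/m$, at least $He^{-Cm^{4/5}}$ states satisfy $f(\theta)+U(\theta)\ge m^{7/10}$.

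Third, \eqref{eq:step1} and \eqref{eq:step2} give $\sum_{i=m+t}^N\E W_i\le CNt$. By Markov's inequality,
\[
\sum_{i=m+t}^N\Prob(W_i>m^{7/10})\le CNm^{-1/10}.
\]

It follows from \eqref{eq:rotate} that the time average of $\Prob(\rho_{k,i}<He^{-Cm^{4/5}})$ is at most $Cm^{-1/10}$. This bound absorbs the first $m+t$ steps. Since $\log H=m\log d$, we conclude that $\cR_k(N)\ge\log H-Cm^{9/10}$. \qed

\section{Proof of Theorem~\ref{th:all}}\label{app:all}

Fix $m$. In this proof, ``with high probability'' means with probability tending to one as $n\to\infty$, uniformly in $i\ge m$ and in the initialization. Choose $\epsilon>0$ with $(1+2\epsilon)^2\max_k\sum_{\ell\in\cN_k}\iota_\ell<R$. Put $c=\epsilon\min_\ell\gamma_\ell\iota_\ell$ and $\delta=n^{2/3}$.

\emph{Typical states.} By Lemma~\ref{lem:reg}(b), $M_{k,i}=\E[p_{k,i}(x)|\cH_i]$ does not depend on $x$. Since $\Gamma^2=O(n)$, Lemma~\ref{lem:reg}(c) and \eqref{eq:conc} give
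\begin{equation}\label{eq:typical}
\Prob\Big(\max_k|p_{k,i}(x)-M_{k,i}|>\delta\ \Big|\ \cH_i\Big)\le\epsilon_n
\end{equation}
for a deterministic sequence $\epsilon_n\to0$ and every $x$. This also applies to $x_i^\circ$, which is $\cH_i$-measurable. Call a state $(x,u')$ \emph{typical at time $i+1$} if $\max_k|p_{k,i}(x)-M_{k,i}|\le\delta$. Typicality is determined by the trajectory and the noise up to time $i$.

\emph{Lucky states.} Call $\theta$ \emph{$k$-lucky at time $i+1$} if $z_{\ell,i+1}(\theta)\ge(1+2\epsilon)\sqrt{s_\ell}$ for all $\ell\in\cN_k$. These events are independent over $\theta$, and independent of the trajectory and the earlier noise. Their probability $P_k$ satisfies
\begin{equation}\label{eq:lucky}
dP_k=\exp\Big\{n\Big(R-(1+2\epsilon)^2\sum_{\ell\in\cN_k}\iota_\ell\Big)+o(n)\Big\}\to\infty.
\end{equation}

\emph{One step.} Let $Y_i=\max_k(\log\mu_{k,i}(\tr_i)-M_{k,i})$. With high probability, $\tr_{i+1}$ is typical and $\xi_{\ell,i+1}(\tr_{i+1})\le(1+\epsilon)\sqrt{s_\ell}$ for all $\ell$. On this event, \eqref{eq:regevolve} gives, for all $\ell$ and all typical $\theta$,
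\[
d\,\eta_{\ell,i+1}(\tr_{i+1})\le2e^{M_{\ell,i}+Y_i^++\delta},\qquad
d\,\eta_{\ell,i+1}(\theta)\ge e^{M_{\ell,i}-\delta}.
\]
If $\theta$ is also $k$-lucky, adaptation at each $\ell\in\cN_k$ multiplies its odds against the true state by at least $e^{\epsilon\gamma_\ell s_\ell}\ge e^{2cn}$. By (P2), every typical $k$-lucky state then satisfies
\begin{equation}\label{eq:beat}
\log\frac{\mu_{k,i+1}(\theta)}{\mu_{k,i+1}(\tr_{i+1})}\ge2cn-Y_i^+-2\delta-\log2.
\end{equation}

Fix a word $x$. By \eqref{eq:lucky}, with high probability one of the $d-1$ states $(u,x)$ with $u\ne u_{i+1}^\circ$ is $k$-lucky. Select the first one. Given the trajectory, this selection is independent of the noise up to time $i$. The selected state is therefore typical with high probability, by \eqref{eq:typical}.

Its log-belief is at most $p_{k,i+1}(x)$, which is at most $M_{k,i+1}+\delta$ with high probability. Substituting in \eqref{eq:beat} for each of the $K$ agents, we obtain with high probability
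\begin{equation}\label{eq:descent}
Y_{i+1}\le Y_i^+-2cn+3\delta+\log2\le Y_i^+-cn.
\end{equation}

\emph{Iteration.} With high probability, all $mKH$ noise variables in $O_i$ have absolute value at most $2\sqrt{\log H}$. Lemma~\ref{lem:reg}(a) and \eqref{eq:typical} then give, with high probability,
\[
Y_i\le O_i+\delta\le C_0m^{3/2}n,
\]
where $C_0$ does not depend on $m$ or on the rules. Let $t=\lceil C_0m^{3/2}/c\rceil$, which does not depend on $n$. For $i\ge m+t+1$, apply this bound at time $i-t-1$ and then apply \eqref{eq:descent} $t$ times. We find that $Y_{i-1}\le0$ with high probability. By \eqref{eq:beat}, every typical $k$-lucky state at time $i$ then outranks the true state.

By \eqref{eq:typical} and Markov's inequality, at least $H/2$ states are typical with high probability. Given such a set of typical states, the number of $k$-lucky ones is binomial with mean at least $HP_k/2$. By \eqref{eq:lucky} and Chebyshev's inequality, this number exceeds $H/d$ with high probability. \qed

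\section{Proof of Theorem~\ref{th:prune}}\label{app:prune}

Condition on the state trajectory. A state $\theta$ has \emph{depth} $t$ at time $i$ if its longest common prefix with $\tr_i$ has length $m-t$. There are at most $d^t$ such states.

For $1\le t\le\min\{i,m\}$, follow the true trajectory until time $i-t$ and then feed in the last $t$ digits of $\theta$. Let $\theta^{(j)}$ be the state of this path at time $i-j$. The first wrong digit is still in the register at time $i$, so $\theta^{(j)}\ne\tr_{i-j}$ for $0\le j<t$. Define
\[
\Delta_{k,i}(\theta)=\sum_{j=0}^{t-1}\sum_\ell\frac{[A^{j+1}]_{\ell k}}{v_\ell}\sqrt{s_\ell}\,
\big(\xi_{\ell,i-j}(\theta^{(j)})-\xi_{\ell,i-j}(\tr_{i-j})\big),
\]
and set $\Delta_{k,i}(\tr_i)=0$. Let $\Omega_{k,i,t}$ be the sum of $e^{\Delta_{k,i}(\theta)}$ over the states of depth $t$, with $\Omega_{k,i,t}=0$ for $t>i$. Let $\Omega_{k,i}=\sum_{t=1}^m\Omega_{k,i,t}$.

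\emph{Step 1: A fractional moment.} For states of depth $t$, write $\Delta_{k,i}(\theta)=S(\theta)-S^\circ$, separating the two observation terms. The variable $S^\circ$ is independent of the family $(S(\theta))$. It is Gaussian with mean $M$ and variance $V$, and each $S(\theta)$ is Gaussian with mean zero and variance $V$. Here
\[
M-\frac V2=\sum_{j=1}^t\sum_\ell I_\ell\Big[1-\Big(1-\frac{[A^j]_{\ell k}}{v_\ell}\Big)^2\Big]\ge t\Itot-B_A.
\]
Subadditivity gives
\[
\Omega_{k,i,t}^\omega\le e^{-\omega S^\circ}\Big(\sum_\theta e^{(1-\omega)S(\theta)}\Big)^{\omega/(1-\omega)}.
\]
Since $\omega/(1-\omega)\le1$, independence and Jensen's inequality yield
\begin{equation}\label{eq:frac}
\E\,\Omega_{k,i,t}^\omega\le\exp\Big\{-\omega\Big(M-\frac V2\Big)+\frac{\omega t\log d}{1-\omega}\Big\}\le e^{B_A-ct},
\qquad\E\,\Omega_{k,i}^\omega\le\frac{e^{B_A}}c.
\end{equation}

Let $\mathcal E$ be the event that $\Omega_{k,i}\le1/(2\tau)$ and $\Omega_{k,i,m}<\tau$ for all $k$ and all $i\le N$. By Markov's inequality and $e^{-cm}\le\tau^{2\omega}$,
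\begin{equation}\label{eq:bad}
\Prob(\mathcal E^c)\le NKe^{B_A}\Big(\frac{(2\tau)^\omega}c+e^{-cm}\tau^{-\omega}\Big)
\le NKe^{B_A}\Big(1+\frac2c\Big)\tau^\omega.
\end{equation}

\emph{Step 2: No trajectories merge on $\mathcal E$.} We claim that on $\mathcal E$, for all $k$ and $i\le N$, the pruned belief has three properties:
\begin{itemize}
\item its support contains $\tr_i$;
\item every state in its support has depth at most $\min\{i,m-1\}$;
\item $\mu_{k,i}(\theta)/\mu_{k,i}(\tr_i)=e^{\Delta_{k,i}(\theta)}$ on its support.
\end{itemize}
They hold at $i=0$. Suppose they hold at time $i-1$. Every supported state at that time, at every agent, has oldest digit $u_{i-1}^\circ$. Thus $\eta_{\ell,i}(x,u')=\mu_{\ell,i-1}(u_{i-1}^\circ,x)/d$ for all $\ell$.

If $\theta=(x,u')$ has depth $t$ with $1\le t\le\min\{i,m\}$, this predecessor has depth $t-1$, and
\[
\Delta_{k,i}(\theta)=y_{k,i}(\theta)-y_{k,i}(\tr_i)+\sum_\ell a_{\ell k}\Delta_{\ell,i-1}(u_{i-1}^\circ,x).
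\]
Hence, before pruning, the combined belief has the first and third properties, and its states have depth at most $\min\{i,m\}$. The true state has mass at least $1/(1+\Omega_{k,i})\ge\tau$, so it is kept. A state of depth $m$ has mass at most $\Omega_{k,i,m}<\tau$, so it is deleted. This proves the claim.

\emph{Step 3: The risk.} On $\mathcal E$, the claim and \eqref{eq:rankloss} give
\[
\log\rho_{k,i}\le\log(1+\Omega_{k,i})\le\frac1\omega\log(1+\Omega_{k,i}^\omega).
\]
On $\mathcal E^c$, use $\log\rho_{k,i}\le\log H$. Jensen's inequality, \eqref{eq:frac}, and \eqref{eq:bad} now give \eqref{eq:prunebound}. \qed

\section{Proof of Theorem~\ref{th:cap}}\label{app:cap}

In the scaled model, \eqref{eq:G} and \eqref{eq:gmoment} give $\sigma=O(n)$ and $\Phi=O(n)$, uniformly in $m$. Theorem~\ref{th:ach} therefore shows that
\begin{equation}\label{eq:suff}
\text{the DHS tracks at every rate }R<\sum_kv_k\sum_\ell\iota_\ell\big[1-(1-\lambda\gamma_\ell a_{\ell k})^2\big],
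\end{equation}
for any $\lambda\in(0,1]$.

\emph{Part (a).} Let $R<\sum_k\iota_k$. Fix $\omega$ in Theorem~\ref{th:prune} so that $c/n$ has a positive limit, and take $\tau=e^{-cm/(2\omega)}$. The constant $B_A$ is proportional to $n$. Hence there is an $m_0$ such that $B_A\le cm/4$ for all $m\ge m_0$ and all large $n$. For these $m$ and $N=m^3$, both terms of \eqref{eq:prunebound} are $O(n)$, uniformly in $m$. For $m<m_0$, the risk is at most $m_0\log d=O(n)$.

For the converse, let $i\ge m$. The state $\tr_i$ is uniform and independent of $\cG_{i-m}$. Given both, the observations of the last $m$ steps have divergence $m\Itot$ from pure noise. The conditional entropy of $\tr_i$ given all observations up to time $i$ is therefore at least $m(\log d-\Itot)$.

For any belief, the reciprocals of the ranks of the $H$ states sum to at most $1+\log H$. Gibbs' inequality gives
\[
\E\log\rho_{k,i}\ge m(\log d-\Itot)-\log(1+\log H).
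\]
This contradicts \eqref{eq:capdef} when $R>\sum_k\iota_k$.

\emph{Part (b).} Above the stated value, Theorem~\ref{th:all} gives, for every $m$,
\[
\liminf_{n\to\infty}\frac{\cR_k(m^3)}n\ge(1-Cm^{-3/2})(m-1)R.
\]
The right side is unbounded in $m$, so \eqref{eq:capdef} fails.

For the lower bound, let $k^*$ maximize $\sum_{\ell\in\cN_k}\iota_\ell$, and let $\delta>0$ be small. Choose weights as follows.
\begin{itemize}
\item Agent $k^*$ gives weight $\delta$ to each of its other neighbors and the rest to itself.
\item Each of those neighbors gives weight one to $k^*$.
\item Every remaining agent gives weight $\delta$ to one neighbor closer to $k^*$ and the rest to itself.
\end{itemize}
Set $\gamma_\ell=1/a_{\ell k^*}$ on $\cN_{k^*}$ and $\gamma_\ell=1$ elsewhere. All products $\gamma_\ell a_{\ell k}$ lie in $[0,2]$. With $\lambda=1$, every inner sum in \eqref{eq:suff} is nonnegative, and the one for $k^*$ equals $\sum_{\ell\in\cN_{k^*}}\iota_\ell$.

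This matrix has a unique stationary vector, and $v_{k^*}=1/(1+\delta(|\cN_{k^*}|-1))$. Perturb it slightly so that all edges have positive weight, keeping the step sizes fixed. By uniqueness, the stationary vector changes continuously, and so does the right side of \eqref{eq:suff}. Letting the perturbation and then $\delta$ tend to zero proves (b).

\emph{Part (c).} Here $\alpha_k=2n\gamma\iota$ and $\beta_k^2=2n\gamma^2\iota/D$. By \eqref{eq:suff}, the DHS tracks at every rate below
\[
R^*=\max_{0<\lambda\le1}\iota\Big(2\lambda\gamma-\frac{\lambda^2\gamma^2}D\Big),
\]
which equals \eqref{eq:capdhs}.

For the converse we use the free energy of the random energy model \cite{derrida}, \cite[Ch.~9]{bovier}. With $d=\lceil e^{nR}\rceil$ and fixed $\beta>0$,
\[
\lim_{n\to\infty}\frac{\Psi_d(\beta\sqrt n)}n
=\min_{0<\lambda\le1}\Big(\frac R\lambda+\frac{\lambda\beta^2}2\Big)
=\begin{cases}R+\beta^2/2,&\beta^2\le2R,\\ \beta\sqrt{2R},&\beta^2\ge2R.\end{cases}
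\]
If $R>R^*$ and $\beta^2=2\gamma^2\iota/D$, this minimum is strictly larger than $2\gamma\iota$. Thus \eqref{eq:fail} holds for all large $n$. For each such $n$, Theorem~\ref{th:dhs} gives $\sup_m\cR_k(m^3)=\infty$. \qed

\end{document}
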